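# A Short Proof of the Uniform Reweighting Bound for Batch Distribution Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main guarantee of Awasthi, Cortes, and Mohri (2023) for *batch distribution drift*, a generalization bound valid simultaneously for all hypotheses and all sample weights near a reference vector. Its published proof takes a union bound over an infinite sequence of auxiliary weights and then compares four terms separately. We replace that argument with one Lipschitz inequality and the right-continuity of a tail probability. The shorter proof also gives a stronger result: the fixed-weight bound holds for all weights at once, at the same confidence, after adding twice the $\ell_1$-distance to the reference. The iterated logarithm, one discrepancy term, and the restriction to a ball all disappear. The corresponding bound for best-effort adaptation follows as a special case.

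## 1 Introduction

When the distribution of the data changes from one period to the next, older examples may still be useful, though not equally so. A common remedy is to minimize a weighted empirical loss. If the weights are themselves learned from the sample, a guarantee for each fixed weight vector is not enough, and one needs a bound that holds for many weight vectors on the same event.

Mohri and Muñoz Medina (2012) analyzed drift by means of the *discrepancy*, a divergence that depends on the loss and the hypothesis set (Mansour et al., 2009). Awasthi, Cortes, and Mohri (2023), whom we abbreviate ACM, used it to prove a bound for fixed weights $\mathsf q$ (their Theorem 1). They then extended that bound to all $\mathsf q$ at $\ell_1$-distance less than one from a reference $\mathsf p^0$ (their Theorem 2). This extension is their main result and the basis of their DRIFT algorithm. Its proof divides the ball into infinitely many shells, spends part of the failure probability on a representative of each shell, and transfers each term of the bound from the representative to $\mathsf q$. Other related work is discussed in Appendix A.

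This paper shows that the extension needs none of these steps. The guarantee at any fixed $\mathsf q$ gives a tail bound for one and the same random variable, the deviation at $\mathsf p^0$. Tail events of a single random variable are nested, so all these bounds hold together at no cost in confidence. The fixed-weight estimate is classical. We prove it in full but claim no novelty for it, and the only external result we use is McDiarmid's inequality.

Section 2 fixes the notation. Section 3 states the new bound and ACM's theorem, and Section 4 compares the arguments. Complete proofs are in Appendix B.

## 2 Learning Scenario

Let $\mathcal H$ be a non-empty set of functions from $\mathcal X$ to $\mathcal Y$, and let $\ell\colon\mathcal Y\times\mathcal Y\to[0,1]$ be a loss. For $z=(x,y)$, we write $\ell_h(z)=\ell(h(x),y)$.

The sample $S=(z_1,\dots,z_m)$ consists of independent points, divided into $T+1$ segments of fixed sizes. The points of segment $t$ have distribution $\mathcal D_t$, and the target is $\mathcal D_{T+1}$. For finite signed measures $\mathcal P$ and $\mathcal Q$ on $\mathcal X\times\mathcal Y$, the expected loss and the one-sided labeled discrepancy are

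$$\mathcal L(\mathcal P,h)=\int \ell_h\,d\mathcal P,\qquad \mathrm{dis}(\mathcal P,\mathcal Q)=\sup_{h\in\mathcal H}\big\{\mathcal L(\mathcal P,h)-\mathcal L(\mathcal Q,h)\big\}.$$

Given $\mathsf q\in\mathbb R^m$, let $\overline{\mathsf q}_t$ be the sum of its entries over segment $t$, and set

$$\mathcal L_S(\mathsf q,h)=\sum_{i=1}^m \mathsf q_i\,\ell_h(z_i),\qquad \mathcal D_{\mathsf q}=\sum_{t=1}^{T+1}\overline{\mathsf q}_t\mathcal D_t .$$

Thus $\mathcal L(\mathcal D_{\mathsf q},h)=\sum_i\mathsf q_i\,\mathbb E[\ell_h(z_i)]$. Following ACM, the discrepancy between two weight vectors and the weighted Rademacher complexity are

$$\mathrm{dis}(\mathsf q,\mathsf p)=\sup_{h\in\mathcal H}\sum_{i=1}^m(\mathsf q_i-\mathsf p_i)\,\ell_h(z_i),\qquad
\mathfrak R_{\mathsf q}(\ell\circ\mathcal H)=\mathop{\mathbb E}_{S,\sigma}\Big[\sup_{h\in\mathcal H}\sum_{i=1}^m\sigma_i\mathsf q_i\,\ell_h(z_i)\Big],$$

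where the $\sigma_i$ are independent uniform signs. The complexity is non-negative, since the sum has mean zero for each fixed $h$.

We keep the conventions implicit in ACM. Suprema over $\mathcal H$ are assumed measurable, and the reference $\mathsf p^0$ is fixed before the sample is drawn. The map $\mathsf q\mapsto\mathfrak R_{\mathsf q}(\ell\circ\mathcal H)$ is a deterministic function, which may afterwards be evaluated at sample-dependent weights.

## 3 Generalization Bounds for Reweighted Samples

Fix $\delta\in(0,1)$. The analysis involves a random deviation and a deterministic bound on it:

$$\Phi(\mathsf q)=\sup_{h\in\mathcal H}\sum_{i=1}^m\mathsf q_i\big(\mathbb E[\ell_h(z_i)]-\ell_h(z_i)\big),\qquad
B(\mathsf q)=2\mathfrak R_{\mathsf q}(\ell\circ\mathcal H)+\|\mathsf q\|_2\sqrt{\frac{\log\frac1\delta}{2}}.$$

We begin with the classical estimate for fixed weights.

**Lemma 1.** *For each fixed $\mathsf q\in\mathbb R^m$, we have $\mathbb P[\Phi(\mathsf q)>B(\mathsf q)]\le\delta$.*

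Our main result makes this estimate uniform at the price of one additional term.

**Theorem 1.** *Fix $\mathsf p^0\in\mathbb R^m$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $h\in\mathcal H$ and every $\mathsf q\in\mathbb R^m$ satisfy*

$$\mathcal L(\mathcal D_{T+1},h)\le \mathcal L_S(\mathsf q,h)+\mathrm{dis}(\mathcal D_{T+1},\mathcal D_{\mathsf q})+2\mathfrak R_{\mathsf q}(\ell\circ\mathcal H)+\|\mathsf q\|_2\sqrt{\frac{\log\frac1\delta}{2}}+2\|\mathsf q-\mathsf p^0\|_1. \tag{1}$$

Taking $\mathsf q=\mathsf p^0$ gives ACM's fixed-weight bound exactly. Enlarging the right-hand side gives their main theorem, with the constants as published.

**Theorem 2** (ACM, Theorem 2). *Fix $\mathsf p^0\in\mathbb R^m$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $h\in\mathcal H$ and every $\mathsf q$ with $\|\mathsf q-\mathsf p^0\|_1<1$ satisfy*

$$\begin{aligned}\mathcal L(\mathcal D_{T+1},h)\le{}& \mathcal L_S(\mathsf q,h)+\mathrm{dis}(\mathcal D_{T+1},\mathcal D_{\mathsf q})+\mathrm{dis}(\mathsf q,\mathsf p^0)+2\mathfrak R_{\mathsf q}(\ell\circ\mathcal H)+5\|\mathsf q-\mathsf p^0\|_1\\
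&+\big[\|\mathsf q\|_2+2\|\mathsf q-\mathsf p^0\|_1\big]\left[\sqrt{\log\log_2\frac{2}{1-\|\mathsf q-\mathsf p^0\|_1}}+\sqrt{\frac{\log\frac2\delta}{2}}\right].\end{aligned}\tag{2}$$

For non-negative weights, the discrepancy can be split across segments. The next statement sharpens ACM's Corollary 1. At $\mathsf q=\mathsf p^0$, it is the second assertion of their Theorem 1.

**Corollary 1.** *Let $\mathsf p^0$ be a probability vector and let $\delta\in(0,1)$. With probability at least $1-\delta$, every $h\in\mathcal H$ and every $\mathsf q\in[0,\infty)^m$ satisfy*

$$\mathcal L(\mathcal D_{T+1},h)\le \mathcal L_S(\mathsf q,h)+\sum_{t=1}^T\overline{\mathsf q}_t\,\mathrm{dis}(\mathcal D_{T+1},\mathcal D_t)+B(\mathsf q)+3\|\mathsf q-\mathsf p^0\|_1 .$$

**Analysis of the bounds.** In (1), the cost of choosing the weights after seeing the data is $2\|\mathsf q-\mathsf p^0\|_1$, whatever the confidence level and the hypothesis set. This cost stays bounded as $\|\mathsf q-\mathsf p^0\|_1$ approaches one, whereas (2) diverges. The term $\mathrm{dis}(\mathsf q,\mathsf p^0)$, which distinguishes ACM's DRIFT objective from their simpler SDRIFT objective, is not needed.

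## 4 Relationship with Previous Analyses

### 4.1 Comparison with the Original Proof

Both proofs start from the estimate in Lemma 1. The table lists what each needs from that point on.

| | ACM | This paper |
|---|---|---|
| Auxiliary weights | $\mathsf q^k$ at distance $1-2^{-k}$ from $\mathsf p^0$, for all $k\ge0$ | None |
| Probability | A confidence level for each $k$, a union bound, and a series | One tail event of $\Phi(\mathsf p^0)$ |
| Locating $\mathsf q$ | Selecting its shell and bounding the index | Not needed |
| Perturbation estimates | Four: empirical loss, discrepancy, complexity, $\ell_2$-norm | One: $\Phi$ is $1$-Lipschitz |

The new proof also avoids two difficulties in the published one. First, the comparisons displayed there contribute $1+2+2\cdot2=7$ multiples of $\|\mathsf q-\mathsf p^0\|_1$ rather than $5$, because the complexity carries a factor of two. Second, one step replaces $\mathrm{dis}(\mathsf p^0,\mathsf q)$ with $\mathrm{dis}(\mathsf q,\mathsf p^0)$, although the discrepancy is not symmetric. Our proof confirms that the statement is nevertheless correct as printed.

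### 4.2 Extension to Best-Effort Adaptation

Awasthi, Cortes, and M. Mohri (2024) give the analogue of (2) for one source $\mathcal Q$ and a target $\mathcal P$. This is the case $T=1$, $\mathcal D_1=\mathcal Q$, $\mathcal D_2=\mathcal P$. For non-negative weights, their discrepancy term

$$\mathrm{dis}\big([1-\|\mathsf q\|_1+\overline{\mathsf q}_1]\,\mathcal P,\ \overline{\mathsf q}_1\mathcal Q\big)$$

equals $\mathrm{dis}(\mathcal P,\mathcal D_{\mathsf q})$, since $\overline{\mathsf q}_2=\|\mathsf q\|_1-\overline{\mathsf q}_1$. Theorem 1 therefore proves and strengthens their uniform bound as well.

## 5 Conclusion

The uniform reweighting bound for batch drift follows in a few lines from the classical fixed-weight estimate, and in a stronger form than originally stated. The passage to uniformity uses neither the formula for $B$ nor the independence of the sample. It therefore applies equally to any other deterministic high-probability bound on $\Phi(\mathsf q)$.

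## A Related Work

### A.1 Bounds Uniform over the Weights

Before ACM, Kuznetsov and Mohri (2018) used a sequence of auxiliary weight vectors to obtain uniform bounds for time series forecasting. The closest statement to (2) is that of Awasthi, Cortes, and M. Mohri (2024), which has the same iterated logarithm and the same restriction to a ball. Bassily et al. (2023) report a more concise proof of the bound from that work in an appendix. We were unable to consult that appendix, so the comparison in Section 4.1 concerns ACM's proof only.

Brock and Nagler (2026a,b) obtain fast excess-risk rates uniformly over classes of weights, allowing dependent data. Their results are of a different kind, involving a Bernstein-type condition and the complexity of the weight class.

### A.2 Origin of the Techniques

Lemma 1 is the weighted form of the standard concentration and symmetrization argument (Koltchinskii and Panchenko, 2002; Bartlett and Mendelson, 2002), and our proof of it is essentially ACM's. Controlling a change of weights by its $\ell_1$-norm also appears in ACM, term by term.

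The infimum $b$ in the proof of Theorem 1 splits $\mathsf p^0$ into a part handled by concentration and a part handled by its $\ell_1$-norm. This is the splitting behind the $K$-functional tail bounds for Rademacher sums (Montgomery-Smith, 1990; Dilworth and Montgomery-Smith, 1993). Our contribution is the observation that this single threshold gives uniformity over all weights.

## B Main Theorems

We use the following form of the inequality of McDiarmid (1989). Let $F$ be a measurable function of $m$ independent random variables, such that changing the $i$th argument alone changes $F$ by at most $c_i$. Then, for every $\delta\in(0,1)$,

$$\mathbb P\left[F>\mathbb E[F]+\|c\|_2\sqrt{\tfrac12\log\tfrac1\delta}\,\right]\le\delta .$$

**Proof of Lemma 1.** The loss takes values in $[0,1]$, so changing $z_i$ changes $\Phi(\mathsf q)$ by at most $|\mathsf q_i|$. By McDiarmid's inequality, it suffices to show that $\mathbb E[\Phi(\mathsf q)]\le2\mathfrak R_{\mathsf q}(\ell\circ\mathcal H)$. Let $S'=(z'_1,\dots,z'_m)$ be an independent copy of $S$. Then

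$$\begin{aligned}\mathbb E[\Phi(\mathsf q)]&\le\mathop{\mathbb E}_{S,S'}\Big[\sup_{h}\sum_i\mathsf q_i\big(\ell_h(z_i')-\ell_h(z_i)\big)\Big]\\
&=\mathop{\mathbb E}_{S,S',\sigma}\Big[\sup_{h}\sum_i\sigma_i\mathsf q_i\big(\ell_h(z_i')-\ell_h(z_i)\big)\Big]\le2\mathfrak R_{\mathsf q}(\ell\circ\mathcal H).\end{aligned}$$

The first step moves the expectation over $S'$ outside the supremum. The second holds because exchanging $z_i$ and $z_i'$, for any set of indices, preserves the law of $(S,S')$. The third splits the supremum in two and uses that $-\sigma$ has the same law as $\sigma$. ∎

**Proof of Theorem 1.** Write $\Delta(\mathsf q)=\|\mathsf q-\mathsf p^0\|_1$. For every sample, $\Phi$ is a supremum of linear forms with coefficients in $[-1,1]$. Hence

$$|\Phi(\mathsf q)-\Phi(\mathsf p^0)|\le\Delta(\mathsf q)\qquad\text{for all }\mathsf q\in\mathbb R^m. \tag{3}$$

By (3) and Lemma 1, each fixed $\mathsf q$ satisfies

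$$\mathbb P\big[\Phi(\mathsf p^0)>B(\mathsf q)+\Delta(\mathsf q)\big]\le\mathbb P\big[\Phi(\mathsf q)>B(\mathsf q)\big]\le\delta .$$

Let $b=\inf_{\mathsf q}\{B(\mathsf q)+\Delta(\mathsf q)\}$, a deterministic non-negative number. The function $u\mapsto\mathbb P[\Phi(\mathsf p^0)>u]$ is right-continuous, so $\mathbb P[\Phi(\mathsf p^0)>b]\le\delta$. Outside this one event, (3) gives, for all $\mathsf q$ at once,

$$\Phi(\mathsf q)\le b+\Delta(\mathsf q)\le B(\mathsf q)+2\Delta(\mathsf q).$$

This proves (1), because the definitions of $\mathrm{dis}$ and $\Phi$ give, for every $h\in\mathcal H$,

$$\mathcal L(\mathcal D_{T+1},h)\le\mathrm{dis}(\mathcal D_{T+1},\mathcal D_{\mathsf q})+\mathcal L(\mathcal D_{\mathsf q},h)\le\mathrm{dis}(\mathcal D_{T+1},\mathcal D_{\mathsf q})+\mathcal L_S(\mathsf q,h)+\Phi(\mathsf q).\qquad∎$$

**Proof of Theorem 2.** The loss takes values in $[0,1]$, so $\mathrm{dis}(\mathsf q,\mathsf p^0)\ge-\Delta(\mathsf q)$. Therefore

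$$2\Delta(\mathsf q)\le\mathrm{dis}(\mathsf q,\mathsf p^0)+5\Delta(\mathsf q).$$

For $\Delta(\mathsf q)<1$, the iterated logarithm in (2) is defined and non-negative, so the second line of (2) is at least $\|\mathsf q\|_2\sqrt{\frac12\log\frac1\delta}$. Thus the right-hand side of (2) is at least that of (1). ∎

**Proof of Corollary 1.** For non-negative $\mathsf q$ and any $h\in\mathcal H$,

$$\mathcal L(\mathcal D_{T+1},h)-\mathcal L(\mathcal D_{\mathsf q},h)=\sum_{t=1}^T\overline{\mathsf q}_t\big[\mathcal L(\mathcal D_{T+1},h)-\mathcal L(\mathcal D_t,h)\big]+(1-\|\mathsf q\|_1)\,\mathcal L(\mathcal D_{T+1},h).$$

Since $\|\mathsf p^0\|_1=1$, the last term is at most $\big|\|\mathsf p^0\|_1-\|\mathsf q\|_1\big|\le\Delta(\mathsf q)$. Taking the supremum over $h$ gives

$$\mathrm{dis}(\mathcal D_{T+1},\mathcal D_{\mathsf q})\le\sum_{t=1}^T\overline{\mathsf q}_t\,\mathrm{dis}(\mathcal D_{T+1},\mathcal D_t)+\Delta(\mathsf q),$$

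and substituting this into (1) proves the claim. ∎
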